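# Heavy-Tailed Linear Bandits without Moment Information: The Optimal Trade-off in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits with changing arm sets and noise that has only a finite $(1+\epsilon)$-th moment. The one-pass algorithm of Wang et al. (2025) must be told $\epsilon$ and the moment bound $\nu_t$ of every round, and its authors ask whether knowledge of the moments can be avoided. We give a one-pass algorithm that is told neither. It has one tuning parameter $R\ge d^2$, and for all $\epsilon\in(0,1]$ simultaneously its regret is

$$\tilde O\Big(R+d^{\frac{1+3\epsilon}{2(1+\epsilon)}}B+d^{\frac{1+\epsilon}{2}}\frac{B^{1+\epsilon}}{R^{\epsilon}}\Big),\qquad B=\Big(\sum_{t=1}^T\nu_t^{1+\epsilon}\Big)^{\frac1{1+\epsilon}}.$$

We also prove that every algorithm with regret at most $R$ on noiseless instances must pay the other two terms, capped at $T$. This determines the cost of unknown moments, including its dependence on $d$, up to logarithmic factors and an additive $d^2$.

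## 1. Introduction

In a stochastic linear bandit, the learner picks an arm $X_t\in\mathcal X_t\subset\mathbb R^d$ in each of $T$ rounds and observes

$$r_t=X_t^\top\theta_*+\eta_t. \tag{1}$$

The noise is heavy-tailed when it is centered and satisfies only $\mathbb E|\eta_t|^{1+\epsilon}\le\nu_t^{1+\epsilon}$ for some $\epsilon\in(0,1]$. Throughout, we write

$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad B=\Big(\sum_{t=1}^T\nu_t^p\Big)^{1/p}.$$

Huang et al. (2023) used Huber regression to obtain regret

$$\tilde O\Big(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\sqrt{\textstyle\sum_t\nu_t^2}+dT^{\frac{1-\epsilon}{2(1+\epsilon)}}\Big). \tag{2}$$

The main theorem of Wang et al. (2025) attains (2) with Hvt-UCB, a *one-pass* algorithm, meaning that it discards each observation after a single update.

Both algorithms need $\epsilon$ and every $\nu_t$. These numbers describe events that may never occur during the run, so they cannot in general be estimated. Wang et al. leave the removal of $\nu_t$ open, and Zheng et al. (2026) list the corresponding question for generalized linear models as still open. We therefore ask: *what regret is achievable without moment information, and is one pass enough to achieve it?*

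**Table 1.** Regret up to logarithmic factors. The last column shows only the dependence on $t$ and $T$.

| Result | Arm sets | Moment input | Regret | Cost per round |
|---|---|---|---|---|
| Huang et al. (2023) | changing | $\epsilon$, every $\nu_t$ | (2) | $O(t\log T)$ |
| Wang et al. (2025) | changing | $\epsilon$, every $\nu_t$ | (2) | $O(1)$ |
| Tajdini et al. (2025) | fixed | $\epsilon$, the bound $\nu_t\le1$ | $d^{1/2+1/q}T^{1/p}$ | not one-pass |
| **Theorem 1** | changing | **none** | $R+d^{1/2+1/q}B+d^{p/2}B^p/R^{\epsilon}$ | $O(\log^2T)$ |
| **Theorem 3** | changing | $\epsilon$, every $\nu_t$ | $d^{1/2+1/q}B+dB^{p/2}+d$ | $O(1)$ |

**Our Results.** Theorem 1 gives the bound in the abstract, and Theorem 2 gives the matching lower bound. Hence, for any competing algorithm, one choice of $R$ matches it on all moment classes at once, up to logarithms and an additive $d^2$. The trade-off also has a flat part: a guess of the noise level can be too small by a factor of $d$ without changing the order of the regret.

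For a direct comparison in the model of Wang et al., Theorem 3 treats revealed moments. Up to logarithms its bound is never larger than (2), and for $\epsilon<1$ it can be smaller by a power of $d$ or of $T$.

**Key Challenges and Techniques.** Without $\nu_t$, the learner can neither weight its observations nor choose a confidence radius. We use three components.

1. *Weights from the arm set.* A matrix square-root design determines both the exploration and the direction of each update. It does not involve the noise.
2. *Outliers that are observed.* We bound the clipping bias through the observed sizes of the clipped gradients. When these are too large, they certify a larger noise level and the radius is doubled.
3. *Outliers that are not observed.* We train several estimators at geometrically decreasing sampling rates and let the slower ones audit the faster ones. Tying the clipping radius to the sampling rate gives the tight powers of $d$ for all $\epsilon$ together.

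## 2. Related Work

**Heavy-Tailed Bandits.** Bubeck et al. (2013) introduced the multi-armed problem, and Shao et al. (2018) obtained $\tilde O(dT^{1/p})$ for linear rewards. Tajdini et al. (2025) observed that the lower bound of Shao et al. uses a moment that grows with $d$. For a fixed arm set and unit moments, they proved the upper bound in Table 1 and the lower bound $\Omega(d^{2/q}T^{1/p})$. The exponent $1/2+1/q$ is thus due to them. Their elimination algorithm needs a fixed arm set and known moment parameters.

**Unknown Moments.** For bounded noise, Zhao et al. (2023) adapt to unknown variances. For heavy-tailed multi-armed bandits, Genalti et al. (2024) showed that adaptation has a cost, and Do and Nguyen (2026) characterized tail conditions that remove it.

The closest work is that of Genalti and Metelli (2026). Following Hadiji and Stoltz (2023), they determine a multi-armed trade-off between a scale-free worst-case rate and an asymptotic gap-dependent rate. Our trade-off concerns linear rewards with bounded means, changing arm sets, time-varying moments and a finite horizon.

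**One-Pass Bandit Learning.** Our mirror descent step and the form of its error decomposition follow Wang et al. (2025). Their method has been extended to corrupted rewards (Tani and Futami, 2026) and to generalized linear models (Zheng et al., 2026). To our knowledge, neither extension determines the cost of hiding the moments.

**Borrowed Tools.** Geometric subsampling with elimination comes from corruption-robust learning (Lykouris et al., 2018; Wei et al., 2022). Our design is a square-root counterpart of the log-determinant design of Foster et al. (2020). Its greedy computation, and the comparison of true and estimated gaps, follow Agarwal et al. (2014). Bounding truncation bias by Hölder's inequality is standard (Lugosi and Mendelson, 2019), as is induction on the error of clipped gradient methods (Gorbunov et al., 2020). The lower bounds use the familiar device of hiding a mean in a rare reward (Bubeck et al., 2013; Genalti et al., 2024).

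## 3. Moment-Free Heavy-Tailed Linear Bandits

### 3.1 Problem Setup

In round $t$ the environment, knowing the past, chooses a nonempty compact set $\mathcal X_t$ and a centered noise law for each of its arms. The learner sees $\mathcal X_t$, draws $X_t$, and observes (1), with $\eta_t$ drawn from the law of $X_t$.

Let $\mathcal F_t$ contain everything that precedes the learner's draw, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The number $\nu_t^p$ is an $\mathcal F_t$-measurable bound on the $p$-th absolute moments of all the noise laws of round $t$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta_t(X_t),\qquad \Delta_t(x)=\max_{x'\in\mathcal X_t}(x'-x)^\top\theta_*.$$

**Assumption 1 (Boundedness).** All arms lie in the unit ball, and $\theta_*\in\Theta=\{\theta:\|\theta\|_2\le1\}$.

Other known norm bounds reduce to this case by rescaling. We fix $T\ge2$ and $\delta\in(0,1)$, and set $\ell=\log(4T^2/\delta)>2.7$. For a finitely supported measure $\pi$, we write $\pi(f)=\sum_x\pi(x)f(x)$.

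### 3.2 Reviewing Previous Efforts

Hvt-UCB divides each residual by a scale $\sigma_t\ge\nu_t$, takes one mirror descent step on a Huber loss, and acts optimistically. The division makes the noise moments at most one, and the Huber threshold and confidence radius are then set using $\epsilon$. Its analysis gives no guarantee when the supplied moments are too small. We keep the mirror descent step and replace the weighting and the arm selection.

### 3.3 Hvt-Free: A One-Pass Algorithm without Moment Inputs

The algorithm runs in epochs, each with a radius $\beta$. It keeps $K=\lceil\log_2T\rceil$ estimators, called *levels*. For $k=1,\dots,K$, set

$$\omega_k=2^{-k},\quad n_k=\max\{1,d\omega_k\},\quad \rho_k=\frac{\beta}{56\ell\sqrt{n_k}},\quad \lambda=\frac{\beta}{\ell\sqrt d},\quad W=7\ell\sqrt d\,\beta.$$

A level stores $\theta\in\Theta$ and $V\succeq I$. We omit level and round indices when they are clear.

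**Exploration Design.** Let $\hat x$ maximize $x^\top\theta$ over $\mathcal X_t$. For a measure $\pi$ on $\mathcal X_t$, define

$$\hat\Delta(x)=(\hat x-x)^\top\theta,\quad y_x=V^{-1/2}x,\quad H=\sum_x\pi(x)y_xy_x^\top,\quad M=(H+T^{-2}I)^{1/2}.$$

Start from $\pi=0$. While some $x\in\mathcal X_t$ violates

$$\lambda\|y_x\|_{M^{-1}}^2\le\hat\Delta(x)+2\ell\lambda\operatorname{tr}M, \tag{3}$$

add mass $1/\|y_x\|^2_{M^{-2}}$ at $x$ and recompute $M$.

**Lemma 1 (Design).** *The loop stops after at most $d\log_2(1+T^2)$ additions. Its output has total mass at most $1$ and satisfies $\pi(\hat\Delta)\le3\lambda\operatorname{tr}M$.*

**One-Pass Update.** If the level is selected in round $t$, put $z_t=V_t^{1/2}M_t^{-1}V_t^{-1/2}X_t$. Otherwise put $z_t=0$. In both cases put $G_t=\omega V_t^{1/2}M_t^{-1}H_tV_t^{1/2}$, and compute

$$\tilde g_t=z_t(r_t-X_t^\top\theta_t),\qquad g_t=\frac{\tilde g_t}{\max\{1,\|\tilde g_t\|_{V_t^{-1}}/\rho\}},\qquad \xi_t=\frac{\|g_t\|^2_{V_t^{-1}}}{\rho^2}\in[0,1], \tag{4}$$

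$$V_{t+1}=V_t+G_t,\qquad \theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{-g_t^\top\theta+\tfrac12\|\theta-\theta_t\|^2_{V_{t+1}}\Big\}. \tag{5}$$

Thus $g_t$ is $z_t$ times the derivative of a Huber loss at the residual.

> **Algorithm 1: Hvt-Free.** Input: $T$, $\delta$, and $R\ge d^2$.
>
> Set $\beta=10^6\ell^2R/\sqrt d$. Each epoch starts with all levels active, $\theta=0$, $V=I$, and all counters $D_{jk}=0$. In each round:
>
> 1. **Design.** Each active level $k$ computes $\hat x_k$, $\hat\Delta_k$ and $\pi_k$. Let $\mu_k$ be $\pi_k$ plus a unit mass at $\hat x_k$.
> 2. **Audit.** For all active $j<k$, add $\mu_j(\hat\Delta_k)$ to $D_{jk}$. Whenever $D_{jk}>8\cdot2^kW$, deactivate levels $1,\dots,j$.
> 3. **Play.** With probability $\omega_k\pi_k(x)$, select the active level $k$ and pull $x$. With the remaining probability, select no level and pull the arm $\hat x_j$ of the lowest active level $j$.
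> 4. **Update.** Every active level applies (4) and (5).
> 5. **Restart.** If, for some level $k$, the sum of $\xi_s$ over this epoch exceeds $2\ell n_k$, double $\beta$ and start a new epoch.

Step 3 is well defined because $\sum_k\omega_k\le1$ and level $K$ is never deactivated.

**Computational Efficiency.** Checking (3) means maximizing a linear plus a quadratic function over $\mathcal X_t$. For a finite arm set this is one scan, as for a UCB index. A round uses $O(d\log^2T)$ such maximizations and standard $d\times d$ matrix operations. Only $O(d^2\log T+\log^2T)$ numbers are kept between rounds.

**Statistical Efficiency.** For a given level, let $e_t=\theta_*-\theta_t$ and

$$\mathcal E_t=2\ell\lambda\operatorname{tr}M_t+\lambda^{-1}\|V_t^{1/2}e_t\|^2_{M_t}.$$

This quantity controls the error of all the level's estimated gaps (Lemma 3). Call level $k$ *valid* in an epoch if

$$2^k\ge\Gamma:=\max\Big\{\big(20\sqrt\ell\,B/\beta\big)^p,\ 20\sqrt\ell\,d^{1/q}B/\beta\Big\}. \tag{6}$$

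Validity is used only in the analysis.

**Lemma 2 (Estimation error).** *There is an event of probability at least $1-\delta$, not depending on $p$, on which the following holds in every epoch. If level $k$ is valid and is active at the start of round $t$, then*

$$\|e_t\|_{V_t}\le\beta\qquad\text{and}\qquad\sum_{s\le t}\mathcal E_s\le2^kW,$$

*where the sum is over rounds of that epoch.*

**Theorem 1.** *There is a universal constant $C$ such that, for every $R\ge d^2$, with probability at least $1-\delta$ and simultaneously for all $\epsilon\in(0,1]$, Hvt-Free satisfies*

$$\mathrm{Reg}_T\le C\ell^4\Big(R+d^{\frac12+\frac1q}B+d^{\frac p2}\frac{B^p}{R^{\epsilon}}\Big).$$

Lemma 1, Lemma 2 and Theorem 1 are proved in Appendices A, B and C.1, respectively.

### 3.4 Optimality

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Let $2\le d\le T$ and $R\ge1$. Suppose an algorithm has expected regret at most $R$ in every noiseless environment. Then for every $\epsilon\in(0,1]$ and $B>0$, there is an environment with $\nu_t=BT^{-1/p}$ for all $t$ in which*

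$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c}{\log(32T)}\min\Big\{T,\ d^{\frac12+\frac1q}B+d^{\frac p2}\frac{B^p}{R^{\epsilon}}\Big\}.$$

The proof is in Appendix D. Let $\mathfrak R_{\mathsf A}(\epsilon,B)$ denote the worst expected regret of an algorithm $\mathsf A$ over environments with $\sum_t\nu_t^p\le B^p$.

**Corollary 1.** *Let $2\le d\le T$. For every algorithm $\mathsf A$ there is an $R$ such that Hvt-Free with $\delta=1/T$ satisfies*

$$\mathfrak R_{\text{Hvt-Free}}(\epsilon,B)\le\tilde O\big(\mathfrak R_{\mathsf A}(\epsilon,B)+d^2\big)\qquad\text{for all }\epsilon\in(0,1],\ B\ge0.$$

*Proof.* Let $R_0$ be the worst expected regret of $\mathsf A$ without noise, and take $R=\max\{R_0,d^2\}$. Every class contains the noiseless environments, so $R\le\mathfrak R_{\mathsf A}(\epsilon,B)+d^2$. Now combine Theorems 1 and 2 with $\mathrm{Reg}_T\le2T$. ∎

### 3.5 Revealed Moments

Suppose now, as in Wang et al. (2025), that $\epsilon$ is known and $\nu_t$ is revealed with $r_t$. In this subsection $\nu_t^p$ need only bound the moment of the pulled arm.

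Use phases with guesses $b=1,2,4,\dots$, each starting from $\theta=0$ and $V=I$. A phase ends, with no update in its last round, once its sum of $\nu_t^p$ exceeds $b^p$. Within a phase set

$$\kappa=2d\ell,\qquad n=\min\{d,b^p\},\qquad \rho=b\sqrt\kappa\,n^{-1/p},\qquad\beta=100\ell\sqrt n\,\rho.$$

Pull a maximizer of $x^\top\theta_t+\beta\|x\|_{V_t^{-1}}$. Then apply (4) and (5) with

$$z_t=w_tX_t,\qquad G_t=w_tX_tX_t^\top,\qquad \frac1{w_t}=\max\Big\{\frac{\nu_t^p}{b^p}+\frac1T,\ \frac{2\beta}{\rho}\|X_t\|^2_{V_t^{-1}}\Big\}.$$

**Theorem 3.** *For a universal constant $C$, with probability at least $1-\delta$, this algorithm satisfies*

$$\mathrm{Reg}_T\le C\ell^2\big(d^{\frac12+\frac1q}B+dB^{p/2}+d\big).$$

The proof is in Appendix C.2. The bound is at most $\tilde O(dB+d)$, and Hölder's inequality gives $B\le T^{\frac{1-\epsilon}{2(1+\epsilon)}}(\sum_t\nu_t^2)^{1/2}$. Thus Theorem 3 implies (2), at the computational cost of Hvt-UCB. It saves a factor $d^{\frac{1-\epsilon}{2(1+\epsilon)}}$ when $\nu_t=1$ and $T\ge d$, and a factor $T^{\frac{1-\epsilon}{2(1+\epsilon)}}$ when $B=O(1)$.

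## 4. Analysis Sketch

This section omits constants and logarithms. The appendices contain the full proofs.

**Estimation error decomposition.** The squared error of a level is bounded by a stability term, a martingale term and a clipping bias. Until a restart, the $\xi_s$ sum to about $n_k$ at most. Since $n_k\rho_k^2\approx\beta^2$, the first two terms are at most $\beta^2$, whatever the noise is.

**Clipping bias.** The same counter bounds the sum of the conditional clipping probabilities by about $n_k$. Hölder's inequality then bounds the noise part of the bias by $\beta\,\omega_k^{1/p}n_k^{1/q}B$. Condition (6) says that this is at most $\beta^2$.

**Restarts and audits.** The choice $n_k=\max\{1,d\omega_k\}$ ensures that a restart at any level implies $\beta\lesssim d^{1/q}B$, for every $p$. The first valid level $k^*$ estimates gaps accurately enough to audit all lower levels. An epoch therefore costs about

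$$2^{k^*}W\approx\sqrt d\,\big(\beta+d^{1/q}B+B^p/\beta^{\epsilon}\big).$$

Starting from $\beta\approx R/\sqrt d$ gives Theorem 1.

## 5. Discussion

### 5.1 What Unknown Moments Cost

Write $m=d^{1/2+1/q}B$. The bound of Theorem 1 equals

$$R+m+m\Big(\frac{m}{dR}\Big)^{\epsilon}.$$

It is of order $m$ whenever $R\le m\le dR$. For example, take $T\ge d^2$ and $R=d\sqrt T$. The regret is then $\tilde O(d\sigma\sqrt T)$ for every standard deviation bound $\sigma\in[1,d]$.

With the same $R$, if only a $(1+\epsilon)$-th moment is bounded by one, the regret is

$$\tilde O\big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}+d^{\frac{1-\epsilon}2}T^{1-\frac\epsilon2}\big).$$

By Theorem 2, no algorithm with regret $\tilde O(d\sqrt T)$ under unit variance improves this rate, capped at $T$, for any $\epsilon$.

### 5.2 Why Hidden Moments Must Cover All Available Arms

Theorem 1 uses a moment bound over all available arms, while Theorem 3 uses only the pulled arm. The distinction is necessary. Take $\gamma=1/4$ in the construction of Appendix D.1. With probability at least $5/8$, the run agrees with the noiseless one and contains at most $16R$ pulls of nonzero arms. On this event, $B$ computed from the pulled arms is $\tilde O(R/\sqrt d)$, yet the regret is at least $(T-16R)/4$.

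## 6. Conclusion

One pass suffices to attain the optimal trade-off for heavy-tailed linear bandits without moment information, up to logarithmic factors and an additive $d^2$. We have not optimized the constants or the logarithms.

Two cases are not settled here. The first is the range $R<d^2$. The second is the exact trade-off for a fixed arm set. Our lower bound for the third term of Theorem 1 uses a fixed arm set, but the one for the second term uses sets that depend on the past.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. ICML.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
- Do, Nguyen (2026). Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140.
- Foster, Gentile, Mohri, Zimmert (2020). Adapting to misspecification in contextual bandits. NeurIPS.
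- Genalti, Marsigli, Gatti, Metelli (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. COLT.
- Genalti, Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Gorbunov, Danilova, Gasnikov (2020). Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS.
- Hadiji, Stoltz (2023). Adaptation to the range in $K$-armed bandits. JMLR.
- Huang, Zhong, Wang, Yang (2023). Tackling heavy-tailed rewards in reinforcement learning with function approximation. NeurIPS.
- Lugosi, Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: A survey. Found. Comput. Math.
- Lykouris, Mirrokni, Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. STOC.
- Shao, Yu, King, Lyu (2018). Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS.
- Tajdini, Scarlett, Jamieson (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
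- Tani, Futami (2026). Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596.
- Wang, Zhang, Zhao, Zhou (2025). Heavy-tailed linear bandits: Huber regression with one-pass update. ICML.
- Wei, Dann, Zimmert (2022). A model selection approach for corruption robust reinforcement learning. ALT.
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT.
- Zheng, Wu, Zhou, Liu (2026). Derivative-relaxed generalized linear bandits. arXiv:2612.30368.

## Appendix A. Properties of the Design

### A.1 Proof of Lemma 1

Consider an addition of mass $\alpha$ at $x$, which changes $M$ to $M'$. The choice of $\alpha$ gives $M^2\preceq M'^2\preceq2M^2$ and $\det M'^2=2\det M^2$. Since the square root is operator monotone, $M\preceq M'\preceq\sqrt2M$.

Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ and the violation of (3) give

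$$\operatorname{tr}M'-\operatorname{tr}M\ge\frac\alpha2\|y_x\|^2_{M'^{-1}}\ge\frac{\alpha}{2\sqrt2\,\lambda}\big(\hat\Delta(x)+2\ell\lambda\operatorname{tr}M\big).$$

Keeping only the first summand and telescoping yields $\pi(\hat\Delta)\le3\lambda\operatorname{tr}M$. Keeping only the second, and using $\operatorname{tr}M'\le\sqrt2\operatorname{tr}M$, yields

$$\alpha\le\frac2\ell\cdot\frac{\operatorname{tr}M'-\operatorname{tr}M}{\operatorname{tr}M'}\le\frac2\ell\log\frac{\operatorname{tr}M'}{\operatorname{tr}M}.$$

Let $a$ be the total mass after any number of additions. Initially $\operatorname{tr}M=d/T$. Since $\|y_x\|_2\le1$, we have $M^2\preceq(a+T^{-2})I$. Telescoping therefore gives $a\le\ell^{-1}\log(1+aT^2)$.

If $a>1$, Bernoulli's inequality bounds the right side by $a\ell^{-1}\log(1+T^2)<a$, a contradiction. So $a\le1$. Consequently $\det M^2$ grows by a factor of at most $(1+T^2)^d$ in total, while it doubles at each addition. ∎

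### A.2 Estimated Gaps

**Lemma 3.** *For each level active at the start of a round, and each arm $x$ of that round,*

$$\Delta(x)\le\tfrac32\hat\Delta(x)+\mathcal E,\qquad\hat\Delta(x)\le2\Delta(x)+2\mathcal E,\qquad(x^\top e)^2\le4\mathcal E.$$

*Moreover, $\mu(\Delta)\le3\mathcal E$.*

*Proof.* Let $\mathcal E'$ and $\mathcal E''$ be the two summands of $\mathcal E$. By Cauchy–Schwarz and (3),

$$(x^\top e)^2\le\|y_x\|^2_{M^{-1}}\|V^{1/2}e\|_M^2\le(\hat\Delta(x)+\mathcal E')\,\mathcal E''. \tag{7}$$

Hence $|x^\top e|\le(\hat\Delta(x)+\mathcal E)/2$. With $x^*$ an optimal arm, substitute this bound into

$$\Delta(x)=\hat\Delta(x)-\hat\Delta(x^*)+(x^*-x)^\top e,\qquad\hat\Delta(x)\le\Delta(x)-(\hat x-x)^\top e.$$

Since $\hat\Delta(x^*)\ge0$ and $\hat\Delta(\hat x)=0$, the first two claims follow.

If $\mathcal E'\le2$, the third claim follows from (7) and $\hat\Delta\le2$. Otherwise it follows from $|x^\top e|\le2$.

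Finally, $\mu$ has mass at most $2$. The first claim and Lemma 1 give $\mu(\Delta)\le\frac92\lambda\operatorname{tr}M+2\mathcal E\le3\mathcal E$. ∎

### A.3 Moments of the Update Direction

The matrices $M$ and $H$ commute, so $G\succeq0$. Also $M^{-1}HM^{-1}\preceq I$. For a level that survives the audit in round $t$, Step 3 therefore gives

$$\mathbb E_t[z_tX_t^\top]=G_t,\qquad\mathbb E_t[z_tz_t^\top]\preceq\omega V_t,\qquad\Pr(z_t\ne0\mid\mathcal F_t)\le\omega. \tag{8}$$

For $r\in[1,2]$, Hölder's inequality on the event $z_t\neq0$ then yields

$$\mathbb E_t|e_t^\top z_t|^r\le\omega\|e_t\|_{V_t}^r,\qquad\mathbb E_t\|z_t\|^r_{V_t^{-1}}\le\omega d^{r/2}. \tag{9}$$

The remaining facts are algebraic and also hold in the round of deactivation. Since $M^{-1}H=M-T^{-2}M^{-1}\succeq M-I/T$,

$$\omega V_t^{1/2}M_tV_t^{1/2}\preceq G_t+V_t/T. \tag{10}$$

Cauchy–Schwarz under $\pi$ gives $v^\top G_tv\le\|v\|_{V_t}\|v\|_2$ for every $v$. Thus $G_t\preceq V_t$ and $\|V_t+G_t\|^{1/2}\le\|V_t\|^{1/2}+\frac12$ in operator norm. It follows that $\|V_t+G_t\|\le(1+T/2)^2\le e^\ell$.

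Apply $x\le2\log(1+x)$, valid on $[0,1]$, to the eigenvalues of $V_s^{-1}G_s$. Within an epoch this gives

$$\sum_{s\le t}\operatorname{tr}(V_s^{-1}G_s)\le2\log\det(V_t+G_t)\le2d\ell. \tag{11}$$

## Appendix B. Estimation Error Analysis

Fix an epoch and a level, and number the rounds of the epoch from $1$.

### B.1 Useful Lemmas

**Lemma 4 (Error decomposition).** *Run (4) and (5) from $\theta_1=0$ and $V_1=I$. Suppose that $0\preceq G_s\preceq V_s$ for $s\le t$, and $\mathbb E_s\tilde g_s=G_se_s$ for $s<t$. Then $\Phi_t:=\|e_t\|^2_{V_t}+\sum_{s<t}\|e_s\|^2_{G_s}$ satisfies*

$$\sum_{s\le t}\|e_s\|_{G_s}^2\le\Phi_t\le1+\underbrace{\rho^2\sum_{s<t}\xi_s}_{\text{stability}}+\underbrace{2\sum_{s<t}e_s^\top(\mathbb E_sg_s-g_s)}_{\text{martingale}}+\underbrace{2\sum_{s<t}e_s^\top\mathbb E_s(\tilde g_s-g_s)}_{\text{clipping bias}}.$$

*Proof.* The first inequality follows from $G_t\preceq V_t$. For the second, $\theta_{s+1}$ is the $V_{s+1}$-projection of $\theta_s+V_{s+1}^{-1}g_s$ onto $\Theta$. Therefore

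$$\|e_{s+1}\|^2_{V_{s+1}}\le\|e_s\|^2_{V_s}+\|e_s\|^2_{G_s}-2e_s^\top g_s+\|g_s\|^2_{V_s^{-1}}.$$

Substitute $g_s=G_se_s-\mathbb E_s(\tilde g_s-g_s)-(\mathbb E_sg_s-g_s)$ and sum over $s<t$. ∎

The hypotheses hold for Algorithm 1 by Appendix A.3 and the centering of the noise.

**The good event.** For each epoch and level, apply Lemma 5(a) and (b) of Appendix E to $\xi_s$, and apply Lemma 5(c) to

$$Y_s=\frac{e_s^\top g_s}{\beta\rho\sqrt n}\,\mathbf 1\{\|e_s\|_{V_s}\le\beta\},\qquad\text{which satisfies }Y_s^2\le\xi_s/n\le1.$$

Set these variables to zero outside the rounds of that epoch in which the level is updated. Whether a round is of this kind is determined before the learner's draw. Also apply Lemma 5(a) to $\Delta_t(X_t)/2$ over the whole horizon.

There are at most $3TK+1\le4T^2$ applications, so all hold with probability at least $1-\delta$. This event does not involve $p$. The rest of Appendices B and C.1 is a deterministic argument on it.

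### B.2 Proof of Lemma 2

Suppose first that $\Phi_s\le\beta^2$ for all $s\le t$. By (10), (11) and Lemma 4,

$$\omega\sum_{s\le t}\mathcal E_s\le2\ell\lambda(2d\ell+d)+\frac{2\beta^2}\lambda\le5d\ell^2\lambda+\frac{2\beta^2}{\lambda}=W. \tag{12}$$

It therefore suffices to prove $\Phi_t\le\beta^2$, which we do by induction. We have $\Phi_1\le1$. Assume the claim for all rounds before $t$, and recall that $\beta\ge10^6\ell^2d^{3/2}$ and $1\le n\le d$.

The epoch has not ended before round $t$, so $\sum_{s<t}\xi_s\le2\ell n$. Write $P_s=\mathbb E_s\xi_s$. Lemma 5(b) gives

$$\sum_{s<t}P_s\le6\ell n. \tag{13}$$

**Stability term.** We have $1+\rho^2\sum_{s<t}\xi_s\le1+2\ell n\rho^2\le\beta^2/4$.

**Martingale term.** The indicators in $Y_s$ equal one for $s<t$. By Lemma 5(c) and (13), this term is at most $2\beta\rho\sqrt n\,(6\ell+\ell)=\beta^2/4$.

**Clipping bias.** Clipping occurs only when $\xi_s=1$, an event of conditional probability at most $P_s$. By Lemma 3,

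$$|e_s^\top(\tilde g_s-g_s)|\le|e_s^\top z_s|\,\big(2\sqrt{\mathcal E_s}+|\eta_s|\big)\mathbf 1\{\xi_s=1\}.$$

By (9), $\mathbb E_s|e_s^\top z_s|^2\le\omega\beta^2$ and $\mathbb E_s|e_s^\top z_s\,\eta_s|^p\le\omega\beta^p\nu_s^p$. Hölder's inequality gives

$$\mathbb E_s|e_s^\top(\tilde g_s-g_s)|\le\beta\sqrt{4\omega\mathcal E_sP_s}+\beta\,\omega^{1/p}\nu_sP_s^{1/q}.$$

Sum over $s<t$, and apply Cauchy–Schwarz to the first part and Hölder to the second. Using (12) at time $t-1$ and (13), the bias term is at most

$$2\beta\sqrt{24\ell nW}+2\beta\,\omega^{1/p}B(6\ell n)^{1/q}.$$

For the first part, $24\ell nW\le168\ell^2d^{3/2}\beta\le\beta^2/64$.

For the second, $\omega^{1/p}n^{1/q}=\max\{\omega^{1/p},\omega d^{1/q}\}$. Validity (6) thus gives $\omega^{1/p}n^{1/q}B\le\beta/(20\sqrt\ell)$. Since $q\ge2$, we also have $(6\ell)^{1/q}\le\sqrt{6\ell}$.

Each part is therefore at most $\beta^2/4$. Adding the four contributions gives $\Phi_t\le\beta^2$. ∎

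## Appendix C. Regret Analysis

### C.1 Proof of Theorem 1

Fix $p$. We may assume $d^{1/q}B\le T$, since otherwise $\mathrm{Reg}_T\le2T$ proves the claim.

**Step 1: an epoch with $\beta\ge224\ell d^{1/q}B$ never restarts.** In such an epoch every level is valid. We use the inequality $\min\{1,(a+b)^2\}\le2a^2+2|b|^p$. Together with Lemma 3 and (9), it gives

$$\mathbb E_s\xi_s\le\frac{8\omega d\,\mathcal E_s}{\rho^2}+\frac{2\omega d^{p/2}\nu_s^p}{\rho^p}.$$

Sum up to any round in which the level is updated. By Lemma 2, the first terms sum to at most

$$\frac{8dW}{\rho^2}=\frac{56^3\ell^3d^{3/2}n}{\beta}\le\frac{\ell n}4.$$

The second terms sum to at most

$$2\omega\Big(\frac{56\ell\sqrt{dn}\,B}{\beta}\Big)^p\le2\cdot4^{-p}\,\omega d^{1-p/2}n^{p/2}\le\frac n2\le\frac{\ell n}{4}.$$

Here we used $\omega d^{1-p/2}\le(\omega d)^{1-p/2}\le n^{1-p/2}$. Lemma 5(a) now gives $\sum_s\xi_s\le\ell n+\ell\le2\ell n$, so no restart occurs.

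Let $\beta_0=10^6\ell^2R/\sqrt d$. It follows that every epoch satisfies

$$\beta_0\le\beta\le\max\{\beta_0,\ 448\ell d^{1/q}B\}. \tag{14}$$

In particular, there are at most $1+\log_2T\le\ell$ epochs.

**Step 2: valid levels survive all audits.** Fix an epoch, and let $k^*$ be the least positive integer with $2^{k^*}\ge\Gamma$. For active levels $k^*\le j<k$, Lemma 3 gives, in each round,

$$\mu_j(\hat\Delta_k)\le2\mu_j(\Delta)+4\mathcal E_k\le6\mathcal E_j+4\mathcal E_k,$$

where subscripts denote levels. By Lemma 2, $D_{jk}\le(6\cdot2^j+4\cdot2^k)W\le7\cdot2^kW$. Hence no level $j\ge k^*$ is deactivated.

**Step 3: regret within an epoch.** Suppose $k^*\le K$. The lowest active level is at most $k^*$, so

$$\mathbb E_t\Delta_t(X_t)\le\sum_{j\le k^*,\ j\text{ active}}\mu_j(\Delta_t)+\sum_{j>k^*}2^{-j}\mu_j(\Delta_t),$$

where "active" refers to the state after the audit.

For $j\ge k^*$, Lemmas 2 and 3 give $\sum_t\mu_j(\Delta_t)\le3\cdot2^jW$.

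For $j<k^*$, sum over the rounds in which $j$ survives the audit. Apply Lemma 3 to level $k^*$, and evaluate $D_{jk^*}$ at the last of these rounds:

$$\sum_t\mu_j(\Delta_t)\le\tfrac32D_{jk^*}+2\cdot2^{k^*}W\le14\cdot2^{k^*}W.$$

The epoch thus contributes at most $14K\,2^{k^*}W$ to $\sum_t\mathbb E_t\Delta_t(X_t)$. This bound also holds if $k^*>K$, because then $2^{k^*}\ge2T$.

**Step 4: summation.** We have $K\le\ell$ and $2^{k^*}\le2+2\Gamma$. An epoch therefore contributes

$$O\Big(\ell^2\sqrt d\,\big(\beta+\sqrt\ell\,d^{1/q}B+\ell B^p/\beta^{\epsilon}\big)\Big).$$

Sum the first term geometrically using (14). For the other two, use that there are at most $\ell$ epochs and that $\beta\ge R/\sqrt d$. This bounds $\sum_t\mathbb E_t\Delta_t(X_t)$ by the expression in the theorem. Finally, on the good event, $\mathrm{Reg}_T\le2\sum_t\mathbb E_t\Delta_t(X_t)+2\ell$. ∎

### C.2 Proof of Theorem 3

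The algorithm is deterministic, so $X_t$, $\nu_t$ and $w_t$ are $\mathcal F_t$-measurable. Fix a phase and consider its updating rounds. Write

$$a_s=\nu_s^p/b^p,\qquad h_s=w_s\|X_s\|^2_{V_s^{-1}},\qquad\zeta_s=\|z_s\|_{V_s^{-1}}|\eta_s|/\rho.$$

Then $\sum_sa_s\le1$, $w_sa_s\le1$, and $h_s\le\rho/(2\beta)\le1$. In particular, Lemma 4 applies. Since $w_s\le T$, we have $V_s\preceq(1+T^2)I$, and the argument for (11) gives $\sum_sh_s\le\kappa$.

Using $\|z_s\|^2_{V_s^{-1}}=w_sh_s$ and then Hölder's inequality, we obtain

$$\mathbb E_s\zeta_s^p\le n\kappa^{-p/2}h_s^{p/2}a_s^{1-p/2},\qquad\sum_s\mathbb E_s\zeta_s^p\le n. \tag{15}$$

In every phase, apply Lemma 5(a) to $\xi_s$ and Lemma 5(c) to $Y_s/10$, with $Y_s$ defined as in Appendix B.1. These at most $2T$ statements hold together with probability at least $1-\delta$. On this event we prove $\Phi_t\le\beta^2$ by induction. The induction hypothesis gives $\sum_{s<t}\|e_s\|^2_{G_s}\le\beta^2$.

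**Stability and martingale terms.** We have $\xi_s\le2h_s\|e_s\|^2_{G_s}/\rho^2+2\zeta_s^p$. Hence

$$\sum_{s<t}\mathbb E_s\xi_s\le\beta/\rho+2n\le101\ell n.$$

The stability term is then at most $203\ell n\rho^2\le0.02\beta^2$. The martingale term is at most $20\beta\rho\sqrt n\,(1.01\ell+\ell)\le0.5\beta^2$.

**Clipping bias.** The noiseless part of $\tilde g_s$ has $V_s^{-1}$-norm at most $h_s\beta\le\rho/2$. Therefore

$$\|\tilde g_s-g_s\|_{V_s^{-1}}\le\rho\zeta_s\mathbf 1\{\zeta_s>\tfrac12\}\le2\rho\zeta_s^p.$$

Rounds with $h_s=0$ contribute nothing. In the others, $\tilde g_s-g_s$ is parallel to $X_s$, so

$$|e_s^\top(\tilde g_s-g_s)|\le2\rho\,\zeta_s^p\,\|e_s\|_{G_s}/\sqrt{h_s}.$$

By (15), Cauchy–Schwarz and Hölder, the bias term is at most

$$4\rho n\kappa^{-p/2}\beta\Big(\sum_sh_s^{p-1}a_s^{2-p}\Big)^{1/2}\le\frac{4\rho n\beta}{\sqrt\kappa}\le4\rho\sqrt n\,\beta\le0.02\beta^2.$$

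Since $\rho\ge\sqrt\kappa$, we also have $1\le0.01\beta^2$. This completes the induction.

**Regret.** Optimism gives $\Delta_t(X_t)\le2\beta\|X_t\|_{V_t^{-1}}=2\beta\sqrt{h_t/w_t}$. By Cauchy–Schwarz, rounds with $1/w_t=a_t+1/T$ cost at most $2\beta\sqrt{2\kappa}$ in total.

All other updating rounds have $h_t=\rho/(2\beta)$, so there are at most $2\beta\kappa/\rho\le2\beta\sqrt\kappa$ of them. Each of these, and the last round of the phase, costs at most $2$. The phase therefore costs

$$O(\beta\sqrt\kappa)=O\big(\ell^2d\,b\,n^{\frac12-\frac1p}\big)=O\big(\ell^2(d^{\frac12+\frac1q}b+d\,b^{p/2})\big).$$

The guesses double and never exceed $\max\{1,2B\}$. Summing over phases finishes the proof. ∎

## Appendix D. Proof of Theorem 2

Let $\nu=BT^{-1/p}$ and $u=2\sqrt{\log(32T)/d}$. Both constructions use independent variables $\chi_t\sim\mathrm{Bernoulli}(\varrho)$, drawn after the learner's choice.

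*Masking* a number $a$ means adding the noise $a(\chi_t/\varrho-1)$, which replaces $a$ by $a\chi_t/\varrho$. This noise is centered, and its $p$-th absolute moment is at most $2|a|^p\varrho^{1-p}$.

Suppose $v$ is uniform on a sphere of radius at most one, centered at the origin of a subspace of dimension at least $d/2$. For $\|x\|_2\le1$, Lemma 6 gives

$$\Pr(|x^\top v|>u)\le\frac1{16T}. \tag{16}$$

In each construction we bound the regret averaged over a random $v$. Some fixed $v$ then attains the bound.

### D.1 Outliers That Are Not Observed

The arms are $0$ and all vectors $(1,w)/\sqrt2$ with $w\in\mathbb R^{d-1}$ and $\|w\|_2\le1$. Set

$$\gamma=\min\Big\{\frac14,\ \frac{\nu^p}{128u^pR^{\epsilon}}\Big\},\qquad\varrho=\frac{\gamma}{16R}.$$

The null environment is noiseless, with parameter $\sqrt2\gamma(-1,0)$. Every nonzero arm has gap $\gamma$. The algorithm therefore pulls nonzero arms at most $R/\gamma$ times in expectation.

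The alternative has parameter $\theta^v=\sqrt2\gamma(-1,2v)$, where $v$ is uniform on the unit sphere of $\mathbb R^{d-1}$. Note that $\|\theta^v\|_2=\sqrt{10}\gamma\le1$. Arm $(1,w)/\sqrt2$ has mean $-\gamma+2\gamma w^\top v$.

If $|w^\top v|\le u$, we mask the term $2\gamma w^\top v$. All other arms are noiseless. Every arm then has $p$-th noise moment at most

$$2(2\gamma u)^p(16R/\gamma)^{p-1}\le128\gamma u^pR^\epsilon\le\nu^p.$$

Couple the two runs through the learner's random seed. The null run is independent of $v$ and of $(\chi_t)$. The runs agree unless, in some round in which the null run pulls a nonzero arm, $\chi_t=1$ or $|w_t^\top v|>u$. By (16), this has probability at most $\varrho R/\gamma+1/16=1/8$.

Under $\theta^v$ the optimal mean is $\gamma$, and all gaps are at most $4\gamma$. Since $\mathbb Ev=0$, the arm sequence of the null run has expected regret at least $\gamma T$ when evaluated under $\theta^v$. The expected regret in the alternative is therefore at least

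$$\gamma T-\frac{4\gamma T}8=\frac{\gamma T}2\ge\min\Big\{\frac T8,\ \frac{d^{p/2}B^p}{1024\,R^\epsilon\log(32T)}\Big\}. \tag{17}$$

The last step uses $u^p\le4d^{-p/2}\log(32T)$.

### D.2 Outliers That Are Observed

Let $v$ be uniform on the unit sphere of $\mathbb R^d$, and set

$$\varrho=\frac d{32T},\qquad\gamma=\min\Big\{1,\ \frac{\nu\varrho^{1/q}}{2u}\Big\},\qquad\theta_*=\gamma v.$$

We mask the mean of arm $x$ if $|x^\top v|\le u$, and add no noise otherwise. Every arm has $p$-th noise moment at most $2(\gamma u)^p\varrho^{1-p}\le\nu^p$.

Call the first $\lfloor d/2\rfloor$ rounds with $\chi_t=1$ *revealing*. The arm set $\mathcal X_t$ is the unit ball of a subspace $U_t$, with $U_1=\mathbb R^d$. After a revealing round put $U_{t+1}=U_t\cap X_t^\perp$, and otherwise put $U_{t+1}=U_t$. Thus $\dim U_t\ge d/2$ always. Let $v_t$ be the projection of $v$ onto $U_t$.

Consider an auxiliary run with the same rule for arm sets. Its reward is $\gamma X_t^\top v/\varrho$ in revealing rounds and $0$ in all other rounds. Condition on the learner's seed and on $(\chi_t)$.

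In this run, the history before round $t$ determines $v-v_t$ and leaves $v_t$ uniform on a sphere in $U_t$. This follows by induction, because each revealing round with $X_t\ne0$ discloses exactly one further orthogonal coordinate of $v$.

Consequently $\mathbb E[X_t^\top v]=0$. Each disclosed coordinate has conditional second moment $\|v_t\|_2^2/\dim U_t$, so this ratio is a martingale that starts at $1/d$. Hence

$$\mathbb E\|v_t\|_2\ge\mathbb E\|v_t\|_2^2\ge\frac d2\cdot\frac1d=\frac12.$$

The optimal mean in round $t$ is $\gamma\|v_t\|_2$. The auxiliary run thus has expected regret at least $\gamma T/2$.

The true and auxiliary runs agree unless one of two events occurs:

- More than $\lfloor d/2\rfloor$ rounds have $\chi_t=1$. By Markov's inequality, this has probability at most $2\varrho T/d=1/16$.
- Some round of the auxiliary run has $|X_t^\top v|>u$. By (16), this has probability at most $1/16$.

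All gaps are at most $2\gamma$, so the true expected regret is at least

$$\frac{\gamma T}2-\frac{2\gamma T}8=\frac{\gamma T}4\ge\min\Big\{\frac T4,\ \frac{d^{1/2+1/q}B}{96\sqrt{\log(32T)}}\Big\}. \tag{18}$$

Taking the larger of (17) and (18) proves Theorem 2. ∎

## Appendix E. Technical Lemmas

Both lemmas are standard.

**Lemma 5.** *Let $\xi_s\in[0,1]$ and $Y_s\in[-1,1]$ be $\mathcal F_{s+1}$-measurable. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-\ell}$:*

- *(a) $\sum_{s\le t}\xi_s\le2\sum_{s\le t}\mathbb E_s\xi_s+\ell$.*
- *(b) $\sum_{s\le t}\mathbb E_s\xi_s\le2\sum_{s\le t}\xi_s+2\ell$.*
- *(c) $\sum_{s\le t}(\mathbb E_sY_s-Y_s)\le\sum_{s\le t}\mathbb E_sY_s^2+\ell$.*

*Proof.* On the stated ranges, $e^\xi\le1+2\xi$, $e^{-\xi}\le1-\xi/2$, and $e^{-Y}\le1-Y+Y^2$. The exponentials of the partial sums of

$$\xi_s-2\mathbb E_s\xi_s,\qquad\tfrac12\mathbb E_s\xi_s-\xi_s,\qquad\mathbb E_sY_s-Y_s-\mathbb E_sY_s^2$$

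are therefore nonnegative supermartingales that start at one. By Ville's inequality, each reaches $e^\ell$ with probability at most $e^{-\ell}$. ∎

**Lemma 6.** *If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|x\|_2\le1$, then $\Pr(|x^\top v|>u)\le2e^{-nu^2/2}$ for all $u\ge0$.*

*Proof.* The odd moments of $x^\top v$ vanish, and

$$\mathbb E(x^\top v)^{2j}\le\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\le\frac{(2j-1)!!}{n^j}.$$

Hence $\mathbb Ee^{a\,x^\top v}\le e^{a^2/(2n)}$ for all real $a$, and Chernoff's bound applies. ∎
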